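# Exact Learning of $\mathcal{ELI}$ Queries under DL-Lite-Horn Ontologies via Direct Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

Funk, Jung, and Lutz proved that $\mathcal{ELI}$ queries (ELIQs) can be learned in polynomial time from membership and equivalence queries under ontologies from a fragment of *DL-Lite*$^{\mathcal F}_{horn}$. Their proof introduces guided generalizations to avoid the infinite direct product of two universal models. We give a simpler proof that uses the product itself. For two ELIQs, a cancellation argument in the free group shows that the relevant part of the product consists of polynomially many elements, together with trees that the ontology regenerates. The proof is self-contained, needs no normal form, and applies to all of *DL-Lite*$^{\mathcal F}_{horn}$, a case that these authors left open.

**Keywords**

Exact Learning, Direct Products, Least General Generalizations, DL-Lite-Horn

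## 1. Introduction

In Angluin's model of exact learning, a learner identifies an unknown object by questioning an oracle [1]. The model has been applied to schema mappings [2], to description logic ontologies [3], and to conjunctive queries (CQs) [4]. Learning queries under an ontology was studied for $\mathcal{EL}$ in [5] and for dialects of DL-Lite in [6, 7]; see also the thesis [8]. This note concerns the main theorem of Funk, Jung, and Lutz [7, Theorem 9]: ELIQs are polynomial time learnable under *DL-Lite*$^{\mathcal F-}_{horn}$ ontologies, in which the use of inverse functional roles is restricted.

The setting is as follows. The learner knows an ontology $\mathcal O$ and must find, up to equivalence under $\mathcal O$, a target ELIQ $q_T$ over the symbols of $\mathcal O$. A *membership query* asks whether $\mathcal A,\mathcal O\models q_T(a)$ for an ABox $\mathcal A$ and an individual $a$. An *equivalence query* proposes an ELIQ $q_H$. If it is not equivalent to $q_T$, the oracle returns a *counterexample* $(\mathcal A,a)$ on which the two queries disagree. The learner runs in *polynomial time* if the time it has used is always polynomial in the sizes of $\mathcal O$, of $q_T$, and of the largest counterexample received up to that point.

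A standard strategy keeps a hypothesis that implies the target. In each round, it forms a least general generalization (LGG) of the hypothesis and the counterexample, and shrinks the result with membership queries [2, 4, 5]. The natural candidate for the LGG is the direct product of the two universal models, which may be infinite. In fact, two CQs need not have an LGG under a DL-Lite ontology [7, Example 2], and the case of ELIQs is left open in [7]. The proof given there, the only one we know of, therefore uses the weaker *guided generalizations*. These are obtained by building part of the product and compensating for the rest with attached copies of the hypothesis.

We show that the standard strategy suffices. In the universal model of a tree-shaped query, the path to an element spells out a member of the free group over the role names. The two components of a reachable pair in the product spell out the same member. This leaves only polynomially many pairs whose components are not both anonymous elements generated by the same role. All other pairs can be left to the ontology.

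The outer loop of our algorithm, the subroutine that produces trees, and the counting of variables and atoms are taken from [7], which builds on [4, 5, 6]. We prove all that we need about them. The proof becomes simpler in three places.

- The generalization is a restriction of the product. It needs no compensation rule, no minimality assumption on its input, and no separate argument that it is strictly more general (compare Lemmas 19, 21, and 22 of [7]).
- We allow atoms $\exists R(x)$ in the learner's internal queries. This removes the reduction to ontologies in normal form (Lemmas 10 and 23 of [7]).
- To establish progress, we only show that one given homomorphism is not an isomorphism. For cycle removal this takes a few lines, which replace the analysis of how homomorphisms permute cycles (Lemma 14 of [7]).

The restriction on inverse functional roles served the compensation rule and disappears with it. Two routine verifications are carried out in the appendix.

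## 2. Preliminaries

**Ontologies and ABoxes.** We use the definitions of [7]. A *role* is a role name $r$ or its inverse $r^-$, with $(r^-)^-=r$. The *basic concepts* are $\top$, the concept names, and the expressions $\exists R$ for roles $R$. A *DL-Lite*$^{\mathcal F}_{horn}$ ontology is a finite set of statements

$$B_1\sqcap\dots\sqcap B_k\sqsubseteq B,\qquad B_1\sqcap\dots\sqcap B_k\sqsubseteq\bot,\qquad R_1\sqcap R_2\sqsubseteq\bot,\qquad \mathsf{func}(R)$$

over basic concepts and roles. They are called concept inclusions (CIs), concept and role disjointness constraints, and functionality assertions. The fragment *DL-Lite*$^{\mathcal F-}_{horn}$ forbids $\mathsf{func}(R^-)$ when $\exists R$ is the right-hand side of a CI. From now on, $\mathcal O$ is any *DL-Lite*$^{\mathcal F}_{horn}$ ontology, and $\mathsf{sig}(\mathcal O)$ is its set of concept and role names.

An *interpretation* is a non-empty set of assertions $\top(d)$, $A(d)$, and $r(d,e)$, and an *ABox* is a finite one. Models of $\mathcal O$ are defined as usual, and the models of an ABox are the interpretations that contain it. We identify $r^-(d,e)$ with $r(e,d)$ and call $e$ an *$R$-successor* of $d$ if $R(d,e)$ holds.

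In the *direct product* $\mathcal I\times\mathcal J$, the elements are pairs, and an assertion holds iff it holds in both components. The $R$-successors of $(d,e)$ are thus the pairs of $R$-successors of $d$ and $e$, and $(d,e)$ satisfies a basic concept iff both $d$ and $e$ do. Hence a product of models of $\mathcal O$ is a model of $\mathcal O$.

**Queries.** A *query* $q$ is a finite set of atoms $r(x,y)$ and $B(x)$, with $B$ a basic concept. One of its variables $\mathsf{var}(q)$ is the *answer variable*. Queries without atoms $\exists R(x)$ are the ordinary unary CQs. Such a CQ can be read as an ABox $\mathcal A_q$, and an ABox $\mathcal A$ with a chosen individual as a CQ $q_{\mathcal A}$.

The *graph* of a query or interpretation has one undirected edge per role atom. Loops and parallel edges count as cycles. A query is *connected*, or a *tree*, if its graph is. The ELIQs are the unary CQs that are trees, and we also write them as concepts.

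A *homomorphism* is a map that sends atoms to true atoms. We write $\mathcal A,\mathcal O\models q(a)$ if $q$ has a homomorphism to every model of $\mathcal A$ and $\mathcal O$ that sends the answer variable to $a$. We write $q\subseteq_{\mathcal O}p$ if $\mathcal A,\mathcal O\models q(a)$ always implies $\mathcal A,\mathcal O\models p(a)$. A query is *satisfiable* if all its atoms hold in some model of $\mathcal O$, with variables read as individuals.

Every query $q$ is equivalent to a CQ $q^\circ$: delete each atom $\exists R(x)$ and, if $x$ has no $R$-successor in $q$, add $R(x,xR)$ with a fresh variable $xR$. If $q$ is a tree, then $q^\circ$ is an ELIQ.

**Universal model.** For a set $M$ of basic concepts, let $\mathsf{cl}(M)$ be the closure of $M\cup\{\top\}$ under the CIs of $\mathcal O$, read as propositional Horn rules. It is computable in polynomial time. The *traces* of a query $q$ and their *types* are defined inductively.

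- Each variable $x$ is a trace, with $\mathsf{tp}(x)=\mathsf{cl}(\{B\mid B(x)\in q\}\cup\{\exists R\mid R(x,y)\in q\text{ for some }y\})$.
- If $t$ is a trace and $\exists R\in\mathsf{tp}(t)$, then $tR$ is a trace with $\mathsf{tp}(tR)=\mathsf{cl}(\{\exists R^-\})$, unless $t$ ends in $R^-$ or $t$ is a variable with an $R$-successor in $q$.

The *universal model* $\mathcal U_q$ consists of the role atoms of $q$, the assertions $R(t,tR)$ for all traces $tR$, and the assertions $A(t)$ where $A\in\mathsf{tp}(t)$ is a concept name or $\top$. Its *root* is the answer variable of $q$. By $p\to\mathcal U_q$ we denote a homomorphism that sends the answer variable of $p$ to the root. A word of roles is *reduced* if it has no factor $RR^-$. The following is immediate from the definition.

**Observation 1.** *Each trace satisfies in $\mathcal U_q$ exactly the basic concepts in its type, and has the form $xw$ with $x$ a variable and $w$ reduced. If $tR$ is a trace, then*

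1. *$tR$ is the only $R$-successor of $t$;*
2. *$t$ is the only $R^-$-successor of $tR$, and for $S\neq R^-$, the only possible $S$-successor of $tR$ is $tRS$;*
3. *the words $w$ such that $tRw$ is a trace, and the types of these traces, depend only on $R$ and $\mathcal O$.*

The next lemma is standard. Appendix A gives a proof.

**Lemma 2.** *Let $q$ be a satisfiable query with answer variable $x$. Then $\mathcal U_q$ is a model of $\mathcal O$ and $\mathcal A_{q^\circ}$, and for every query $p$,*
$$q\subseteq_{\mathcal O}p\quad\text{iff}\quad\mathcal A_{q^\circ},\mathcal O\models p(x)\quad\text{iff}\quad p\to\mathcal U_q .$$

**Saturation.** To *saturate* $q$ is to add $B(x)$ for all variables $x$ and all $B\in\mathsf{tp}(x)$. This leaves $\mathcal U_q$ unchanged, so it turns a satisfiable query into an equivalent satisfiable one. For a non-answer variable $y$, let $q-y$ be $q$ without the atoms that mention $y$. If $q$ is saturated, then the remaining variables keep their types. Hence $q-y$ is saturated, and $\mathcal U_{q-y}$ contains the restriction of $\mathcal U_q$ to the traces that do not start with $y$.

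## 3. Least General Generalizations

As in [7], an LGG need not itself be a tree.

**Definition 3.** *A query $\widehat q$ is an* ELIQ-LGG *of $p$ and $q$ under $\mathcal O$ if $p\subseteq_{\mathcal O}\widehat q$, $q\subseteq_{\mathcal O}\widehat q$, and $\widehat q\subseteq_{\mathcal O}q'$ for each ELIQ $q'$ with $p\subseteq_{\mathcal O}q'$ and $q\subseteq_{\mathcal O}q'$.*

**Theorem 4.** *From a DL-Lite$^{\mathcal F}_{horn}$ ontology $\mathcal O$ and satisfiable tree queries $p,q$, one can compute in polynomial time a satisfiable ELIQ-LGG $p\otimes q$ of $p$ and $q$ under $\mathcal O$.*

Let $\mathcal P=\mathcal U_p\times\mathcal U_q$, with the pair of roots as its root. Call an element of $\mathcal P$ a *twin* if it has the form $(sR,tR)$, that is, if both traces end in the same role. Let $X$ be the set of elements that are reachable from the root along a path without twins. Define $p\otimes q$ to consist of all atoms $r(d,e)$ and $B(d)$ with $d,e\in X$ that hold in $\mathcal P$. Its answer variable is the root.

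We first show that $X$ is small, and then that omitting the twins loses nothing.

**Lemma 5.** *Let $k=|\mathsf{var}(p)|$ and $\ell=|\mathsf{var}(q)|$. Then $|X|\le k\ell(k+\ell)$.*

**Proof.** Consider the free group over the role names, with $r^-$ as the inverse of $r$. Each of its members is represented by exactly one reduced word. Since $p$ is a tree, so is $\mathcal U_p$. For an element $s$ of $\mathcal U_p$, let $\alpha(s)$ be the product of the roles along the path from the root to $s$. Then $R(s,s')$ implies $\alpha(s')=\alpha(s)R$, whether the step leads away from the root or towards it. Define $\beta$ on $\mathcal U_q$ in the same way. By induction along paths, $\alpha(s)=\beta(t)$ for all $(s,t)\in X$.

Now take $(xu,yv)\in X$, with variables $x,y$ and role words $u,v$. From $\alpha(x)u=\beta(y)v$ we get

$$uv^{-1}=\alpha(x)^{-1}\beta(y).$$

The words $u$ and $v$ are reduced and do not end in the same role, so nothing cancels in $uv^{-1}$. Thus $uv^{-1}$ is the reduced word for $\alpha(x)^{-1}\beta(y)$. This word depends only on $x$ and $y$, and has length less than $k+\ell$. Given $x$ and $y$, the pair $(u,v)$ is therefore determined by one of at most $k+\ell$ places at which to cut it. ❑

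**Lemma 6.** *The connected component of the root in $\mathcal P$ has a homomorphism to $\mathcal U_{p\otimes q}$ that is the identity on $X$.*

**Proof.** Let $e\notin X$ be adjacent to some $d\in X$. Then $e$ is a twin $(sR,tR)$. By Observation 1(2), a step from a twin either appends the same role to both traces or deletes the last role of both. The elements $(sRw,tRw)$ thus form a tree of twins, joined to the rest of $\mathcal P$ only by the edge $R((s,t),e)$. As $d$ is not a twin, $d=(s,t)$. It follows that the component of the root consists of $X$ and disjoint trees of this kind.

By Observation 1(1), $e$ is the only $R$-successor of $d$ in $\mathcal P$. So $p\otimes q$ contains the atom $\exists R(d)$ but no $R$-successor of $d$, and $dR$ is a trace of $p\otimes q$. By Observation 1(3), setting $(sRw,tRw)\mapsto dRw$ extends the identity homomorphically to the tree below $e$. ❑

**Proof of Theorem 4.** The neighbors of an element of $\mathcal P$ can be listed in polynomial time. By Lemma 5, a search from the root that stops at twins computes $p\otimes q$ in polynomial time. This query is satisfiable since $\mathcal P$ is a model of $\mathcal O$.

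For the remaining conditions we use Lemma 2. The two projections give $p\subseteq_{\mathcal O}p\otimes q$ and $q\subseteq_{\mathcal O}p\otimes q$. If an ELIQ $q'$ has homomorphisms $q'\to\mathcal U_p$ and $q'\to\mathcal U_q$, then pairing them maps $q'$ into the component of the root in $\mathcal P$. Lemma 6 yields $q'\to\mathcal U_{p\otimes q}$. ❑

For $p\not\subseteq_{\mathcal O}q$, a *$p$-guided ELIQ-generalization* of $q$ is a CQ $\widehat q$ that satisfies Definition 3 with $\widehat q\not\subseteq_{\mathcal O}q$ in place of $p\subseteq_{\mathcal O}\widehat q$ [7]. The CQ $\widehat q=(p\otimes q)^\circ$ qualifies, since $\widehat q\subseteq_{\mathcal O}q$ would give $p\subseteq_{\mathcal O}q$. We thus also obtain Theorem 7 of [7], without its assumptions on normal form, minimality, and functionality.

**Corollary 7.** *From a DL-Lite$^{\mathcal F}_{horn}$ ontology $\mathcal O$ and satisfiable ELIQs $p\not\subseteq_{\mathcal O}q$, one can compute in polynomial time a satisfiable $p$-guided ELIQ-generalization of $q$ under $\mathcal O$.*

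**Example 8.** *The ontology $\{A\sqsubseteq\exists r,\ \exists r^-\sqsubseteq\exists r,\ \exists r\sqsubseteq\exists s,\ \mathsf{func}(r^-)\}$ from [6] is not in DL-Lite$^{\mathcal F-}_{horn}$. Let*
$$p(x)=\{A(x),B(x)\},\qquad q(y)=\{C(y),\ r(y,y_1),\ s(y_1,z),\ s(y_2,z),\ r(y_3,y_2),\ B(y_3)\}.$$
*Then $X$ consists of $(x,y)$, $(xr,y_1)$, $(xrs,z)$, $(xr,y_2)$, and $(x,y_3)$. The search stops at twins such as $(xrr,y_1r)$, below which the product is infinite. The query $p\otimes q$ is equivalent to $\exists r.\exists s.\exists s^-.\exists r^-.B$.*

## 4. Exact Learning with Membership and Equivalence Queries

We now prove the main result, which includes Theorem 9 of [7] as a special case.

**Theorem 9.** *Membership and equivalence queries suffice to learn ELIQs in polynomial time under DL-Lite$^{\mathcal F}_{horn}$ ontologies.*

Call a query $q$ *positive* if it is satisfiable, uses only symbols from $\mathsf{sig}(\mathcal O)$, and $q\subseteq_{\mathcal O}q_T$. By Lemma 2, one membership query on $\mathcal A_{q^\circ}$ decides the last condition for a satisfiable $q$. Call $q$ *minimal* if it is positive and saturated and no query $q-y$ is positive.

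We assume that counterexamples use only symbols from $\mathsf{sig}(\mathcal O)$. Other symbols occur neither in $\mathcal O$ nor in the target or our hypotheses, so assertions that use them can be replaced by $\top$-assertions on the same individuals. The learner, shown as Algorithm 1, starts from a positive *seed* query. Appendix B obtains one with at most one equivalence query.

**Algorithm 1** Learning ELIQs under *DL-Lite*$^{\mathcal F}_{horn}$ ontologies

```
q_H := treeify(seed)
while the equivalence query for q_H° returns a counterexample (A, a) do
    q_H := treeify(q_H ⊗ treeify(q_A))
return q_H°

procedure treeify(q)
    q := minimize(q)
    while some role atom e of q lies on a cycle do
        q := minimize(q^e)
    return q
```

The subroutine uses the following two operations from [7].

*Minimization.* For positive $q$, $\mathsf{minimize}(q)$ saturates $q$ and then replaces $q$ by a positive $q-y$ as long as there is one. This takes polynomial time and returns a minimal $q'$ with $q\subseteq_{\mathcal O}q'$.

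*Doubling.* For $e=r(y,z)\in q$, the query $q^e$ consists of two copies of $q\setminus\{e\}$, on the variables $(x,0)$ and $(x,1)$ respectively, and the atoms $r((y,0),(z,1))$ and $r((y,1),(z,0))$. Its answer variable is copy $0$ of that of $q$.

One measure bounds both loops. The *rank* of $q$ is the pair $(|\mathsf{var}(q)|,-|q|)$, where $|q|$ is the number of atoms. Ranks are ordered lexicographically. Let $n=|\mathsf{var}(q_T)|$.

**Lemma 10.** *Let $q$ be minimal.*

1. *$q$ is connected and has at most $n$ variables.*
2. *If $p$ is minimal and $h\colon p\to\mathcal U_q$, then $h$ is an isomorphism from $p$ to $q$, or $p$ has higher rank than $q$.*

**Proof.** Let $p$ be any connected query with $p\subseteq_{\mathcal O}q_T$, and let $h\colon p\to\mathcal U_q$. We claim that the image of $h$ includes $\mathsf{var}(q)$. Suppose that it misses $y$. The image is connected and contains the root, so it misses every trace that starts with $y$. Since $q$ is saturated, $h$ is then a homomorphism $p\to\mathcal U_{q-y}$. Thus $q-y\subseteq_{\mathcal O}p\subseteq_{\mathcal O}q_T$, which contradicts minimality.

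For Point 1, apply the claim to $p=q_T$. It shows that $q$ has at most $n$ variables and that they lie in one component of $\mathcal U_q$. As $\mathcal U_q$ only attaches trees to single variables, $q$ is connected.

In Point 2, $p$ is connected by Point 1, so the claim gives $|\mathsf{var}(p)|\ge|\mathsf{var}(q)|$. If equality holds, $h$ is a bijection from $\mathsf{var}(p)$ to $\mathsf{var}(q)$. Since $q$ is saturated, $h$ then maps the atoms of $p$ injectively to atoms of $q$. So either $|p|<|q|$ or $h$ is an isomorphism. ❑

With $\sigma=|\mathsf{sig}(\mathcal O)|$, there are at most $2\sigma+1$ basic concepts over $\mathsf{sig}(\mathcal O)$, so a minimal query has at most $(3\sigma+1)n^2$ atoms. Minimal queries therefore have at most $N=(3\sigma+1)n^3$ different ranks.

**Lemma 11.** *For positive $q$, $\mathsf{treeify}(q)$ returns a minimal tree query $q'$ with $q\subseteq_{\mathcal O}q'$, in time polynomial in the sizes of $q$, $\mathcal O$, and $q_T$.*

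**Proof.** Consider an iteration that starts with a minimal $q$ and an atom $e=r(y,z)$ on a cycle. The projection $\pi(x,i)=x$ maps the $R$-successors of $(x,i)$ in $q^e$ bijectively to those of $x$ in $q$, for every role $R$. Hence $(x,i)$ and $x$ have the same type, and $q^e$ is saturated. Moreover, $\pi((x,i)w)=xw$ defines a homomorphism from $\mathcal U_{q^e}$ to $\mathcal U_q$ that preserves types and is bijective on the $R$-successors of each element.

It follows that $\mathcal U_{q^e}$ is a model of $\mathcal O$, because $\pi$ would map any violation to a violation in $\mathcal U_q$. It also follows that a homomorphism $q_T\to\mathcal U_q$ lifts to $\mathcal U_{q^e}$: start at the root, and for each edge of the tree $q_T$ choose the successor with the required projection. So $q^e$ is positive.

Let $p=\mathsf{minimize}(q^e)$, a subset of $q^e$. Then $\pi$ is a homomorphism from $p$ to $q$, and so $q\subseteq_{\mathcal O}p$. Suppose that it is an isomorphism. Then $p$ contains exactly one copy $(x,i_x)$ of each variable $x$, and a copy of each atom. The atom $e$ forces $i_y\ne i_z$, while the rest of the cycle forces $i_y=i_z$. This is a contradiction, so $p$ has higher rank than $q$ by Lemma 10.

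The loop thus ends within $N$ iterations, each of which handles at most $2n$ variables. The result has no cycle and is connected by Lemma 10. ❑

**Proof of Theorem 9.** We show that $q_H$ is always a minimal tree query and that its rank grows in every round. The first hypothesis is a minimal tree query by Lemma 11.

Let $(\mathcal A,a)$ be a counterexample to the ELIQ $q_H^\circ$. Since $q_H\subseteq_{\mathcal O}q_T$, we have $\mathcal A,\mathcal O\models q_T(a)$ and $\mathcal A,\mathcal O\not\models q_H(a)$. In particular, $q_{\mathcal A}$ is satisfiable. By Lemma 2, it is positive and $q_{\mathcal A}\not\subseteq_{\mathcal O}q_H$.

By Lemma 11 and Theorem 4, the query $q_H\otimes\mathsf{treeify}(q_{\mathcal A})$ is positive, and the next hypothesis $q'$ is a minimal tree query with
$$q_H\subseteq_{\mathcal O}q'\qquad\text{and}\qquad q_{\mathcal A}\subseteq_{\mathcal O}q'.$$
The first containment gives $q'\to\mathcal U_{q_H}$. The second shows that $q'$ is not isomorphic to $q_H$. By Lemma 10, $q'$ has higher rank than $q_H$.

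The oracle therefore accepts one of the first $N$ hypotheses. We rename variables after each operation to keep their names short. By Theorem 4 and Lemmas 10 and 11, each round then takes time polynomial in the sizes of $\mathcal O$, $q_T$, and the current counterexample. ❑

## 5. Conclusions and Future Work

Under a *DL-Lite*$^{\mathcal F}_{horn}$ ontology, any two satisfiable ELIQs have a CQ of polynomial size as their LGG, and the usual product-based algorithm learns ELIQs in polynomial time. Two further questions from [7] are not settled by this argument. For CQ targets, hypotheses can no longer be made into trees, which Lemma 5 requires. When role inclusions are added, an anonymous element may have several successors along one role, so Observation 1 fails. It would be interesting to know whether the product still has a small description in the latter case.

## A. Proofs for Section 2

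**Proof of Lemma 2.** We first show that every homomorphism $h$ from $q$ to a model $\mathcal I$ of $\mathcal O$ extends to $\mathcal U_q$. Since $\mathcal I$ satisfies the CIs, $h(y)$ satisfies all of $\mathsf{tp}(y)$ for each variable $y$. Suppose that $h(t)$ satisfies $\mathsf{tp}(t)$ and that $tR$ is a trace. Then $h(t)$ has an $R$-successor, which we take as $h(tR)$. It satisfies $\exists R^-$, and hence all of $\mathsf{tp}(tR)$.

As $q$ is satisfiable, the identity is a homomorphism from $q$ to some model $\mathcal I$ of $\mathcal O$, and it extends to $\mathcal U_q$. A violation of a disjointness constraint in $\mathcal U_q$ would carry over to $\mathcal I$, so there is none. The role atoms of $q$ hold in $\mathcal I$ and thus respect the functionality assertions. By Observation 1(1) and (2), so does $\mathcal U_q$. The CIs hold because types are closed under them. Finally, $\mathcal U_q$ contains $\mathcal A_{q^\circ}$ by construction.

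It remains to prove the equivalences. We have $\mathcal A_{q^\circ},\mathcal O\models q(x)$, so $q\subseteq_{\mathcal O}p$ implies $\mathcal A_{q^\circ},\mathcal O\models p(x)$. This implies $p\to\mathcal U_q$, since $\mathcal U_q$ is a model of $\mathcal A_{q^\circ}$ and $\mathcal O$. And if $p\to\mathcal U_q$, then every homomorphism from $q$ to a model of $\mathcal O$ yields, by extension and composition, one from $p$ with the same answer. Hence $q\subseteq_{\mathcal O}p$. ❑

## B. The Seed Query

The case distinction follows [6]. We treat a constraint $R\sqcap R\sqsubseteq\bot$ as the equivalent $\exists R\sqsubseteq\bot$.

Suppose first that $\mathcal O$ contains a constraint $B_1\sqcap\dots\sqcap B_k\sqsubseteq\bot$. The learner proposes the ELIQ $B_1\sqcap\dots\sqcap B_k$ and stops if it is accepted. This ELIQ has answers only on ABoxes that have no common model with $\mathcal O$, and there every individual is also an answer to $q_T$. In a counterexample $(\mathcal A,a)$, the ABox therefore has a common model with $\mathcal O$, and $\mathcal A,\mathcal O\models q_T(a)$. So $q_{\mathcal A}$ is positive.

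Otherwise, let $r_1,\dots,r_m$ be the role names of $\mathcal O$. The seed has the variables $\mathbb Z/(2m+1)$ and the answer variable $0$. It contains all atoms $r_j(i,i+j)$, and all atoms $A(i)$ with $A$ a concept name of $\mathcal O$ or $\top$. The $2m$ roles act as the distinct shifts by $\pm1,\dots,\pm m$, so they are functional and pairwise disjoint. Every element satisfies every basic concept over $\mathsf{sig}(\mathcal O)$. The seed is thus a model of $\mathcal O$, and the tree $q_T$ maps into it edge by edge. Hence it is positive.

**Attribution.** Reading paths in labeled graphs as members of a free group, and lifting trees along coverings, are classical techniques; see Stallings [9]. We use them in Lemmas 5 and 11. We are not aware of an earlier use of the free group to bound products of universal models.
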